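# Helly-type Theorems and Generalized Linear Programming without Unique Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amenta showed that a parameterized Helly system with Helly number $k$ is a Generalized Linear Programming (GLP) problem of combinatorial dimension at most $k$, provided that its natural objective function is well defined and its minima are unique. We remove the uniqueness assumption. To a system of $n$ constraints with Helly number $k\ge2$ and a well defined objective function we attach an integer $\delta$, the defect, which is zero when minima are unique. Ties can always be broken so as to give a GLP problem of dimension at most $k+4k^2\delta\ln 2n$, and never so as to give dimension less than $\delta$. It follows that the colorful Helly number of a finite Helly system determines its least GLP dimension to within a factor $O(k^2\log n)$. This is an approximate answer to Amenta's characterization problem. Some dependence on $n$ is necessary: there are systems with colorful Helly number two that require dimension $\Omega(\log\log n)$.

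## 1 Introduction

Sharir and Welzl [SW92] isolated two axioms, monotonicity and locality, under which combinatorial linear programming algorithms such as those of [C95] and [MSW96] work. Problems that obey these axioms are called *Generalized Linear Programming* (GLP) or *LP-type* problems. The parameter that governs their difficulty is the combinatorial dimension.

Amenta [A94] showed that every fixed dimensional GLP problem yields a Helly-type theorem. Her Main Theorem is a partial converse. Suppose that the sets of a family grow with time and have Helly number $k$ at every moment, and give each subfamily the time at which it first intersects as its value. If that first intersection is always a single point, the result is a GLP problem of dimension at most $k$. She also showed that this *Unique Minimum Condition* cannot simply be omitted: the facets of a $c$-dimensional hypercube have Helly number two but require dimension $c$. Her main open problem was to characterize the Helly systems that have a fixed dimensional GLP formulation.

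The earlier ways around the condition that we know of replace it with another sufficient condition. Amenta's lexicographic theorem [A94, Theorem 8.1] assumes that the system at each moment is already a GLP problem. Halman [H08] assumes a lexicographic Helly property. One can also assume that every subfamily has a bounded number of minima (see [DGMM19]), or that every intersection is exactly the intersection of a bounded number of the sets (see [PYZ25], [CHJL26]).

In this paper we assume none of these, and determine the cost of non-uniqueness for every finite system, up to a factor $O(k^2\log n)$. The relevant quantity comes from the following theorem of Lovász [B82].

**Colorful Helly Theorem** *Let $E_1,\dots,E_{d+1}$ be finite families of convex sets in $\mathbb R^d$, each with empty intersection. Then there are sets $h_i\in E_i$ with $h_1\cap\dots\cap h_{d+1}=\emptyset$.*

Lovász's proof is an optimization argument, and it carries over to abstract settings (compare [KM05]). We prove an approximate converse: from a colorful Helly theorem we build an objective function.

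## 2 Definitions and Background

Throughout, $H$ is a finite family of $n\ge1$ *constraints*, and $G+h$ means $G\cup\{h\}$. An *objective function* $v$ maps subfamilies of $H$ to a totally ordered set with a largest element $\Omega$. A subfamily $G$ is *feasible* if $v(G)\neq\Omega$. The pair $(H,v)$ is a *GLP problem* if it has two properties.

1. Monotonicity: $v(F)\le v(G)$ whenever $F\subseteq G$.
2. Locality: if $F\subseteq G$ and $v(F)=v(G)$, then for every $h\in H$ we have $v(F+h)>v(F)$ exactly when $v(G+h)>v(G)$.

A *basis* is a subfamily all of whose proper subfamilies have smaller value. Every $G$ contains a basis with the same value, called a *basis for* $G$. The *combinatorial dimension* is the largest size of a feasible basis. Adding constraints one at a time, we see that in a GLP problem

$$v(G+h)=v(G)\text{ for all }h\in E\quad\Longrightarrow\quad v(G\cup E)=v(G).\tag{1}$$

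A family of sets has *Helly number* $k$ if each non-intersecting subfamily contains a non-intersecting subfamily with at most $k$ members. We always take $k\ge2$. In a *parameterized Helly system* with Helly number $k$, each constraint $h$ is a nested family $(h_\lambda)_{\lambda\in\Lambda}$ of subsets of a set $X$. Here $\Lambda$ is totally ordered, $h_\lambda$ grows with $\lambda$, and $\{h_\lambda: h\in H\}$ has Helly number $k$ for every $\lambda$. The *natural objective function* is

$$w(G)=\min\Big\{\lambda:\bigcap_{h\in G}h_\lambda\ne\emptyset\Big\},$$

with $w(G)=\Omega$ if there is no such $\lambda$, and $w(\emptyset)=-\infty$. It is *well defined* if these minima exist. A *minimizer* of a nonempty feasible $G$ is a point $(x,\lambda)$ with $\lambda=w(G)$ and $x\in h_\lambda$ for all $h\in G$. The Unique Minimum Condition says that each such $G$ has only one minimizer.

**Definition 2.1** *An objective function $w$ is a $k$-Helly function if it is monotone and every $G\subseteq H$ contains a subfamily $B$ with $|B|\le k$ and $w(B)=w(G)$.*

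A well defined natural objective function is a $k$-Helly function. Indeed, let $\lambda$ be the largest value of a subfamily of $G\neq\emptyset$ with at most $k$ members. If $\lambda=\Omega$, we are done. Otherwise all these subfamilies intersect at $\lambda$, so $G$ does too, and $w(G)=\lambda$.

Breaking ties means passing to a refinement, as in [M09].

**Definition 2.2** *An objective function $v$ refines $w$ if the two have the same feasible subfamilies and $w(F)<w(G)$ implies $v(F)<v(G)$. We write $\dim(w)$ for the least combinatorial dimension of a GLP problem $(H,v)$ in which $v$ refines $w$.*

A *selection* from subfamilies $E_1,\dots,E_t$ is a set $\{h_1,\dots,h_t\}$ with $h_i\in E_i$. Neither the $E_i$ nor the $h_i$ have to be distinct. For $t=0$ the only selection is the empty set.

**Definition 2.3** *A tie of order $t$ is a sequence $(F;E_1,\dots,E_t)$ of subfamilies, with $F$ feasible, such that*

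1. *$w(F\cup E_i)>w(F)$ for every $i$, and*
2. *$w(F\cup T)=w(F)$ for every selection $T$ from $E_1,\dots,E_t$.*

*The defect $\delta$ of $w$ is the largest order of a tie.*

The defect is finite, since a subfamily $E$ cannot occur $|E|$ times among the $E_i$. Deleting one of the $E_i$ from a tie leaves a tie.

Finally, the *colorful Helly number* $\chi$ of a family of sets is the least $t\ge1$ such that any $t$ non-intersecting subfamilies have a non-intersecting selection.

## 3 Statement of Results

**Theorem 3.1 (Main Theorem)** *Let $w$ be the well defined natural objective function of a parameterized Helly system with $n$ constraints and Helly number $k\ge2$, or more generally any $k$-Helly function on $n$ constraints with $w(\emptyset)\ne\Omega$. If $w$ has defect $\delta$, then*

$$\delta\ \le\ \dim(w)\ \le\ k+4k^2\,\delta\ln 2n .$$

The Unique Minimum Condition implies $\delta=0$, and when $\delta=0$ the refinement is $w$ itself (Observation 5.1). So Theorem 3.1 contains the Main Theorem of [A94].

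The theorem also applies to a Helly system with no parameter. Define the *GLP dimension* of a family $H$ of sets to be the least combinatorial dimension of a GLP problem on $H$ whose feasible subfamilies are exactly the intersecting ones.

**Corollary 3.2** *A family of $n$ sets with Helly number $k\ge2$ and colorful Helly number $\chi$ has GLP dimension at least $\chi-1$ and at most $k+4k^2(\chi-1)\ln 2n$.*

Our construction gives fixed dimension when the minimizers fall into small groups. Join two minimizers by an edge if they are minimizers of a common subfamily, and call the connected components *clusters*. The Unique Minimum Condition says that every cluster is a single point.

**Theorem 3.3** *Let $w$ be the well defined natural objective function of a finite parameterized Helly system with Helly number $k\ge2$, in which every cluster has at most $m$ points. Then*

$$\dim(w)\le k+\frac{\ln m}{\ln\frac{k}{k-1}}\le k+k\ln m.$$

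*For all $k\ge2$ and $m\ge1$, some such system has $\dim(w)\ge k+(k-1)\lfloor\log_k m\rfloor$.*

The usual method, breaking ties by an arbitrary order on the points, needs only that each subfamily has at most $m$ minimizers, but its bound is $k+m-1$. For clusters, Theorem 3.3 has the right order in $m$ for each fixed $k$, and for $k=2$ it gives the exact worst case $2+\lfloor\log_2m\rfloor$.

Next, call a tie a *hypercube* if every $E_i$ has two members. These pairs are then disjoint, and once $F$ is fixed they behave like the pairs of opposite facets in Amenta's example. For fixed $k$, that example is the only obstruction, up to a logarithmic factor.

**Theorem 3.4** *Let $w$ be as in Theorem 3.1, and let $c$ be the largest order of a hypercube. Then $c\le\dim(w)\le k+O(k^32^k\,c\log n)$.*

The factor $\log n$ in these results cannot be replaced by anything that is $o(\log\log n)$.

**Theorem 3.5** *For all integers $g\ge4$ and $t\ge1$ there is a family of at most $3^{(2g+2)^{t-1}}$ sets, with Helly number two and colorful Helly number two, whose GLP dimension is at least $t$, although every subfamily of at most $g$ sets has GLP dimension at most one.*

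Two ideas in the upper bounds come from learning theory. The first is the halving algorithm [L88], including its versions for bounded Helly number [BCGS02], [HLM21] and its use for compressing a sample [FW95]. The second is to count shattered sets, which goes back to Pajor [P85] and serves as a potential function in [AHHM21]. Our additions are to turn such a process into an objective function with the locality property, and to use a weighted count of ties as the potential.

The closest combinatorial results that we know are Yolov's bound on maximal independent sets [Y16], which we use for Theorem 3.4, and a theorem of Dao, Huneke and Schweig [DHS13]. They bound the Leray number of the clique complex of a graph without induced four-cycles by $O(\log n)$. This is a topological analogue of the case $\chi=2$ of Corollary 3.2.

## 4 Colorful Helly Theorems from GLP Problems

The lower bounds in Theorems 3.1 and 3.4 follow from the next statement. Its proof is Lovász's argument.

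**Theorem 4.1** *Let $(H,v)$ be a GLP problem in which $v$ refines a monotone function $w$, and let $(F;E_1,\dots,E_t)$ be a tie of $w$. For some selection $T$, every basis for $F\cup T$ with respect to $v$ has at least $t$ members outside $F$.*

**Proof:** Choose $T=\{h_1,\dots,h_t\}$ to maximize $v(F\cup T)$, and let $B$ be a basis for $F\cup T$. Suppose that $|B\setminus F|<t$. Then for some $i$, the basis $B$ lies in $G=F\cup\{h_j:j\ne i\}$, so $v(G)=v(F\cup T)$.

By the choice of $T$, we have $v(G+h)=v(G)$ for every $h\in E_i$. So $v(G\cup E_i)=v(G)$ by (1). But $w(G\cup E_i)\ge w(F\cup E_i)>w(F)=w(G)$, which contradicts the assumption that $v$ refines $w$.
□

## 5 Paradigm for breaking ties

We first deal with the case in which no tie needs breaking.

**Observation 5.1** *The Unique Minimum Condition implies $\delta=0$. If a $k$-Helly function $w$ has $\delta=0$, then $(H,w)$ is a GLP problem of combinatorial dimension at most $k$.*

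For the first claim, suppose that $(F;E)$ is a tie. Then $F\neq\emptyset$, because only the empty family has value $-\infty$. For each $h\in E$, the minimizer of $F+h$ is also the unique minimizer of $F$. That point therefore satisfies all of $E$, and $w(F\cup E)=w(F)$, a contradiction.

For the second claim, let $F\subseteq G$ and $w(F)=w(G)$. If $w(F+h)>w(F)$, then $w(G+h)>w(G)$ by monotonicity. If $w(F+h)=w(F)$ but $w(G+h)>w(G)$, then $(F;G+h)$ is a tie of order one. So locality holds, and Definition 2.1 bounds the size of a basis.

In general we group the feasible subfamilies into *blocks*. These are the classes of the smallest equivalence relation in which $F$ and $G$ are equivalent whenever $F\subseteq G$ and $w(F)=w(G)$. All members of a block have the same value.

**Definition 5.2** *Let $M\ge1$ and $0<\varepsilon<1$. An $(M,\varepsilon)$-weight for a block of value $\lambda$ is a function $\Phi:2^H\to[0,\infty)$ such that*

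- (W1) *$\Phi(\emptyset)\le M$;*
- (W2) *$\Phi(P)\ge1$ whenever $P$ is contained in a member of the block;*
- (W3) *for all $P,E\subseteq H$ with $w(E)>\lambda$, some $h\in E$ has $\Phi(P+h)\le(1-\varepsilon)\Phi(P)$.*

**Theorem 5.3** *If every block of a $k$-Helly function $w$ has an $(M,\varepsilon)$-weight, then*

$$\dim(w)\le k+\frac{\ln M}{\ln\frac1{1-\varepsilon}}\le k+\frac{\ln M}{\varepsilon}.$$

**Proof:** Identify the constraints with $1,\dots,n$, and fix one weight for each block. Let $G$ be feasible, with value $\lambda$, and let $\Phi$ be the weight of its block. Call $h$ *useful for* $P$ if $\Phi(P+h)\le(1-\varepsilon)\Phi(P)$.

Start with $P_0=\emptyset$. As long as some member of $G$ is useful for $P_i$, let $h_{i+1}$ be the largest such member and put $P_{i+1}=P_i+h_{i+1}$. By (W1) and (W2), we have $1\le\Phi(P_i)\le(1-\varepsilon)^iM$. So the process stops after $s\le\ln M/\ln\frac1{1-\varepsilon}$ steps. Put $h_i=0$ for $i>s$, call $(h_1,h_2,\dots)$ the *trace* of $G$, and define

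$$v(G)=(\lambda,h_1,h_2,\dots).$$

These values are ordered lexicographically, and infeasible subfamilies keep the value $\Omega$. Clearly $v$ refines $w$.

*Monotonicity.* Let $F\subseteq G$. We may assume $w(F)=w(G)\ne\Omega$, so that both lie in the same block. At the first position where their traces differ, the two processes have built the same $P_i$. The process for $G$ takes a maximum over a larger family, so its entry is the larger one.

*Locality.* Let $G$ be feasible, with notation as above. We claim that $v(G+h)=v(G)$ if and only if

$$\text{there is no } i\in\{0,\dots,s\}\text{ such that } h \text{ is useful for } P_i \text{ and } h>h_{i+1}.\tag{2}$$

If $v(G+h)=v(G)$, then $G+h$ has the same block and trace as $G$, and (2) follows from the definition of the trace.

Conversely, assume (2). Since $h_{s+1}=0$, the constraint $h$ is not useful for $P_s$. Neither is any member of $G$. So (W3), with $E=G+h$, shows that $w(G+h)=\lambda$. Thus $G+h$ lies in the block of $G$, and (2) shows by induction on $i$ that it has the same trace. This proves the claim.

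Condition (2) depends only on $h$, the block and the trace. If $F\subseteq G$ and $v(F)=v(G)\ne\Omega$, then $F$ and $G$ share their block and trace, so locality holds. If $v(F)=v(G)=\Omega$, it holds trivially.

*Dimension.* Choose $B\subseteq G$ with $|B|\le k$ and $w(B)=\lambda$. The subfamily $B\cup P_s\subseteq G$ has value $\lambda$, lies in the block of $G$, and contains every constraint that the process for $G$ picks. So it has the same trace, and $v(B\cup P_s)=v(G)$. If $G$ is a basis, then $G=B\cup P_s$, and $|G|\le k+s$.
□

It remains to find a weight of small size. We count the ties that survive when $P$ is added, and let a tie of order $t$ count $2^t$ times.

**Proof of the Main Theorem:** The lower bound follows from Theorem 4.1. For the upper bound we may assume $\delta\ge1$, by Observation 5.1.

Fix a value $\lambda\ne\Omega$ taken by $w$, and let

$$\mathcal B=\{B:|B|\le k,\ w(B)=\lambda\},\qquad \mathcal E=\{E:|E|\le k,\ w(E)>\lambda\}.$$

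A *pattern* is a sequence $(B;E_1,\dots,E_t)$ with $t\ge0$, $B\in\mathcal B$ and all $E_i\in\mathcal E$. Its *mass* is $2^t$. A subfamily $P$ *supports* the pattern if $w(P\cup B\cup T)=\lambda$ for every selection $T$ from $E_1,\dots,E_t$. Let $\Phi(P)$ be the total mass of the patterns that $P$ supports. We use $\Phi$ for every block of value $\lambda$.

Since $w(B)=\lambda$ and $w$ is monotone, a pattern supported by $P$ is supported by every subfamily of $P$. In particular it is supported by $\emptyset$, so it is a tie, and $t\le\delta$.

For (W1), note that $|\mathcal B|\le1+n^k$, $|\mathcal E|\le n^k$ and $1+2n^k\le(2n)^k$. Therefore

$$\Phi(\emptyset)\le|\mathcal B|\sum_{t=0}^{\delta}(2|\mathcal E|)^t\le(1+2n^k)^{\delta+1}\le(2n)^{2k\delta}.$$

For (W2), let $P\subseteq G$ with $w(G)=\lambda$. Then $G$ contains some $B\in\mathcal B$, and $P$ supports the pattern $(B)$, which has mass one.

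For (W3), Definition 2.1 lets us assume $E\in\mathcal E$. Put $j=|E|$, so that $1\le j\le k$. Let $\Psi$ be the total mass of the patterns that are supported by $P+h$ for *every* $h\in E$. If $(B;E_1,\dots,E_t)$ is such a pattern, then $P$ supports $(B;E_1,\dots,E_t,E)$. Appending $E$ is injective and doubles the mass, so

$$2\Psi\le\Phi(P).$$

Every other pattern is supported by at most $j-1$ of the subfamilies $P+h$, and a pattern supported by any of them is supported by $P$. Hence

$$\sum_{h\in E}\Phi(P+h)\le(j-1)\Phi(P)+\Psi\le\Big(j-\frac12\Big)\Phi(P).$$

So some $h\in E$ has $\Phi(P+h)\le(1-\frac1{2k})\Phi(P)$.

Theorem 5.3, with $M=(2n)^{2k\delta}$ and $\varepsilon=1/(2k)$, now gives $\dim(w)\le k+4k^2\delta\ln2n$.
□

**Proof of Corollary 3.2:** Let $w(G)=0$ if $G$ is empty or intersects, and $w(G)=\Omega$ otherwise. This is a $k$-Helly function, and $\dim(w)$ is the GLP dimension of the family.

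If $E_1,\dots,E_t$ are non-intersecting and all their selections intersect, then $(\emptyset;E_1,\dots,E_t)$ is a tie. Conversely, if $(F;E_1,\dots,E_t)$ is a tie, then the subfamilies $F\cup E_i$ are non-intersecting and all their selections intersect. So $\delta=\chi-1$, and the Main Theorem applies.
□

## 6 Other weights

Other choices of weight in Theorem 5.3 give Theorems 3.3 and 3.4.

**Application 6.1** *Small clusters of minimizers.*

**Proof of Theorem 3.3:** If $\emptyset\neq F\subseteq G$ and $w(F)=w(G)\ne\Omega$, then every minimizer of $G$ is a minimizer of $F$. So for a block of value $\lambda\ne-\infty$, all minimizers of all its members lie in one cluster. Let $\Phi(P)$ be the number of points $(x,\lambda)$ of this cluster with $x\in h_\lambda$ for all $h\in P$.

Conditions (W1) and (W2) hold with $M=m$. If $w(E)>\lambda$, then some subfamily of at most $k$ members of $E$ has no common point at $\lambda$. One of these members excludes at least a fraction $1/k$ of the points counted by $\Phi(P)$. So (W3) holds with $\varepsilon=1/k$. For the remaining block $\{\emptyset\}$, take $\Phi(\emptyset)=1$ and $\Phi(P)=0$ for $P\ne\emptyset$. Theorem 5.3 gives the upper bound.

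For the lower bound, put $r=\lfloor\log_km\rfloor$, $\Lambda=\{0,\dots,2^k-1\}$ and $X=\{1,\dots,k\}^r\times\Lambda$. At time $\lambda$, each constraint consists of the points $(x,j)$ with $j\le\lambda$ that meet one further requirement:

- $a_i$, for $1\le i\le k$, requires the $i$th binary digit of $j$ to be one;
- $b_{p,q}$, for $1\le p\le r$ and $1\le q\le k$, requires $x_p\ne q$.

If a subfamily fails to intersect at $\lambda$, then either its constraints $a_i$ already fail to intersect, or it contains $\{b_{p,1},\dots,b_{p,k}\}$ for some $p$. So the Helly number is $k$. A minimizer at time $\lambda$ has $j=\lambda$, so clusters have at most $k^r\le m$ points.

Take $F=\{a_1,\dots,a_k\}$, and list each subfamily $\{b_{p,1},\dots,b_{p,k}\}$ exactly $k-1$ times. This is a tie of order $(k-1)r$. In any GLP refinement, Theorem 4.1 gives a feasible basis with at least $(k-1)r$ members outside $F$. This basis has $w$-value $2^k-1$, so it also contains all of $F$.
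□

**Application 6.2** *Systems without large hypercubes.*

Let $\mathcal C$ be a finite family of finite sets, none containing another. For disjoint sets $D$ and $A$, the inclusion-minimal members of $\{S\setminus A:S\in\mathcal C,\ S\cap D=\emptyset\}$ form a *minor* of $\mathcal C$. We use the following result [Y16, Theorem 1.5].

**Theorem (Yolov)** *Suppose that $\mathcal C$ consists of $N$ sets of size at most $k$, and that no minor of $\mathcal C$ consists of $c+1$ disjoint pairs. Put $s=c(2k-3)2^{k-2}$. Then the number of inclusion-minimal sets meeting every member of $\mathcal C$ is at most $\sum_{i=0}^{s}\binom Ni\binom k2^i$.*

**Proof of Theorem 3.4:** The lower bound follows from Theorem 4.1.

Suppose that $(F;E)$ is a tie, with $E$ inclusion-minimal. Then $E$ has two distinct members $a,b$, and $(F\cup(E\setminus\{a,b\});\{a,b\})$ is a hypercube. So $c=0$ implies $\delta=0$, and we may assume $c\ge1$.

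Fix a value $\lambda\ne\Omega$, and let $\Phi(P)$ be the number of inclusion-maximal subfamilies of value $\lambda$ that contain $P$. Condition (W2) is clear. If $|E|\le k$ and $w(E)>\lambda$, then each of these subfamilies omits a member of $E$. So (W3) holds with $\varepsilon=1/k$.

To bound $\Phi(\emptyset)$, fix $B$ with $|B|\le k$ and $w(B)=\lambda$. Let $\mathcal C$ consist of the inclusion-minimal $S\subseteq H\setminus B$ with $w(B\cup S)>\lambda$. These sets have size at most $k$. If the minor given by $D$ and $A$ consisted of $c+1$ disjoint pairs, those pairs would form a hypercube with $F=B\cup A$. So Yolov's theorem applies.

The maximal subfamilies of value $\lambda$ that contain $B$ are the complements of the minimal sets meeting every member of $\mathcal C$. Summing over $B$ gives $\Phi(\emptyset)\le(1+n^k)(1+k^2n^k)^s$, and Theorem 5.3 completes the proof.
□

## 7 Colorful Helly systems with unbounded combinatorial dimension

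The systems of Theorem 3.5 come from graphs. Unboundedness alone could also be deduced from the flag pseudomanifolds of Januszkiewicz and Świątkowski [JS06]. The construction below is elementary and gives an explicit size. It uses the familiar device of gluing copies along a graph of large girth.

**Lemma 7.1** *For all $g\ge4$ and $t\ge1$ there is a graph $\Gamma_t$ with at most $3^{(2g+2)^{t-1}}$ vertices such that*

1. *every clique with fewer than $t$ vertices has two nonadjacent common neighbors, and*
2. *there is no induced cycle of length $\ell$ with $4\le\ell\le g$.*

**Proof:** Let $\Gamma_1$ consist of two nonadjacent vertices. Suppose that $\Gamma_t$ has been built, with maximal cliques $K_1,\dots,K_q$. It is not complete, so $q\ge2$.

Erdős and Sachs [ES63] showed that for all $r,\gamma\ge3$ there is an $r$-regular graph of girth at least $\gamma$ with at most $r^\gamma$ vertices. Taking a bipartite double cover, we get a $(q+1)$-regular bipartite graph $\Delta$ of girth greater than $2g$, with at most $(q+1)^{2g+1}$ nodes on each side. By König's theorem, its edges have a proper coloring with colors $0,1,\dots,q$.

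Put a copy of $\Gamma_t$ at each node on one side of $\Delta$, and call the nodes on the other side *hubs*. The *child* of a hub $y$ is the copy joined to it in color $0$. Let $V_y$ consist of all vertices of the child, together with the clique $K_i$ of the copy joined to $y$ in color $i$, for $i=1,\dots,q$. To form $\Gamma_{t+1}$, add a *new edge* between any two vertices that lie in different copies and in a common $V_y$.

Since $\Delta$ has no four-cycle, each new edge belongs to a unique hub. We use two further facts.

- (a) Each copy is the child of exactly one hub.
- (b) Two nonadjacent vertices of $V_y$ both lie in the child of $y$.

*Size.* Every clique lies in some $V_y$. For a clique inside one copy, this follows from (a). If a clique meets several copies, then any two of them have a unique common hub. These hubs all coincide because $\Delta$ has no six-cycle, and every vertex of the clique is on a new edge of that hub.

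By (b), each $V_y$ therefore contains at most $q$ maximal cliques. Let $s_t$ be the larger of $q+1$ and the number of vertices of $\Gamma_t$. Then $s_1=3$ and $s_{t+1}\le s_t^{2g+2}$, which gives the bound on the size.

*Property 1.* Let $S$ be a clique with at most $t$ vertices. There is a hub $y$ such that $S\subseteq V_y$ and $S$ has fewer than $t$ vertices in the child of $y$. Indeed, if $S$ meets several copies, any $y$ with $S\subseteq V_y$ will do. Otherwise $S$ lies in the clique $K_i$ of some copy, and we take the hub joined to that copy in color $i$.

By induction, the child contains two nonadjacent common neighbors of the part of $S$ inside it. New edges join both to the rest of $S$.

*Property 2.* Suppose that $Z$ is an induced cycle of length between $4$ and $g$. By induction it contains a new edge. Let $y$ be the hub of this edge, and let $A$ be the copy containing one of its ends. Map each vertex of $Z$ to its copy, and each new edge to the path of length two through its hub. We get a closed walk in $\Delta$ of length at most $2g$, and by the girth condition its edges form a tree.

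Let $P=Z\cap V_y\cap A$ and $Q=(Z\cap V_y)\setminus A$. Both are nonempty, and all pairs between them are edges of $Z$. These are exactly the edges that use the tree edge $Ay$. A closed walk uses each tree edge an even number of times, so $|P||Q|$ is even.

Since $Z$ is an induced cycle of length at least four, $P$ and $Q$ are independent sets of size at most two. By (b) they cannot both have size two. Thus $Z\cap V_y=\{p,a,b\}$, where $a$ and $b$ are nonadjacent vertices of the child $A'$ of $y$, and $p$ is their common neighbor.

The remaining vertices of $Z$ form a path outside $V_y$, and hence outside $A'$. This path is attached to $a$ and $b$ by new edges whose hubs differ from $y$. Both hubs are neighbors of $A'$ in the tree, and they are joined there by a walk avoiding $A'$. So they are the same hub $y'$. Then $a,b\in V_{y'}$, and by (b) the copy $A'$ is also the child of $y'$. This contradicts (a).
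□

**Proof of Theorem 3.5:** Let $X$ be the set of cliques of $\Gamma_t$, and associate with each vertex the set of cliques that contain it. A subfamily intersects exactly when its vertices form a clique, so the Helly number is two.

Two non-intersecting subfamilies each contain a nonadjacent pair. If all their selections intersected, these pairs would span an induced four-cycle. As the graph is not complete, $\chi=2$.

Now take any GLP problem $(H,v)$ whose feasible subfamilies are the cliques. As in Amenta's hypercube argument, consider a basis $B$ of largest feasible value. If $|B|<t$, it has nonadjacent common neighbors $a$ and $b$. By maximality, $v(B+a)=v(B+b)=v(B)$. By (1), $B+a+b$ is feasible, a contradiction. So the dimension is at least $t$.

Finally, any set of at most $g$ vertices induces a chordal graph. Its vertices can be ordered so that the earlier neighbors of each vertex form a clique [FG65]. Give each nonempty clique its last vertex as its value, give the empty set the value $-\infty$, and give all other sets the value $\Omega$. Adding $h$ to a clique of value $u$ preserves the value exactly when $h$ is $u$ or an earlier neighbor of $u$. So this is a GLP problem of dimension at most one.
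□

## 8 Concluding Remarks

Corollary 3.2 answers Amenta's question only approximately. Theorem 3.5 shows that an exact characterization of fixed dimension can rest neither on the colorful Helly number alone nor on the GLP dimensions of subfamilies of bounded size. For fixed $k$ and defect at most a fixed $\delta\ge1$, the worst case dimension lies between $\Omega(\log\log n)$ and $O(\log n)$, and we have not closed this gap.

Our results concern the existence of objective functions. Evaluating the weight in the Main Theorem directly takes $n^{O(k\delta)}$ evaluations of $w$, so we claim no new running times. It would be useful to know when cheaper weights exist.

We also do not know whether Theorem 3.3 remains true if the bound $m$ is assumed only for the number of minimizers of each subfamily.

## References

[A94] Nina Amenta. Helly-type theorems and generalized linear programming, *Discrete and Computational Geometry* 12, (1994) pages 241-261.

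[AHHM21] Noga Alon, Steve Hanneke, Ron Holzman and Shay Moran. A theory of PAC learnability of partial concept classes, *Proceedings of the 62nd Annual Symposium on Foundations of Computer Science*, (2021).

[BCGS02] José L. Balcázar, Jorge Castro, David Guijarro and Hans-Ulrich Simon. The consistency dimension and distribution-dependent learning from queries, *Theoretical Computer Science* 288, (2002) pages 197-215.

[B82] Imre Bárány. A generalization of Carathéodory's theorem, *Discrete Mathematics* 40, (1982) pages 141-152.

[CHJL26] Minho Cho, Andreas F. Holmsen, Attila Jung and Hong Liu. Strong invariants and Tverberg numbers in convexity spaces, arXiv:2607.29403, (2026).

[C95] Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42, (1995) pages 488-499.

[DHS13] Hailong Dao, Craig Huneke and Jay Schweig. Bounds on the regularity and projective dimension of ideals associated to graphs, *Journal of Algebraic Combinatorics* 38, (2013) pages 37-55.

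[DGMM19] Jesús A. De Loera, Xavier Goaoc, Frédéric Meunier and Nabil Mustafa. The discrete yet ubiquitous theorems of Carathéodory, Helly, Sperner, Tucker, and Tverberg, *Bulletin of the American Mathematical Society* 56, (2019) pages 415-511.

[ES63] Paul Erdős and Horst Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12, (1963) pages 251-257.

[FW95] Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension, *Machine Learning* 21, (1995) pages 269-304.

[FG65] Delbert R. Fulkerson and Oliver A. Gross. Incidence matrices and interval graphs, *Pacific Journal of Mathematics* 15, (1965) pages 835-855.

[H08] Nir Halman. Discrete and lexicographic Helly-type theorems, *Discrete and Computational Geometry* 39, (2008) pages 690-719.

[HLM21] Steve Hanneke, Roi Livni and Shay Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *Proceedings of the 34th Conference on Learning Theory*, (2021).

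[JS06] Tadeusz Januszkiewicz and Jacek Świątkowski. Simplicial nonpositive curvature, *Publications Mathématiques de l'IHÉS* 104, (2006) pages 1-85.

[KM05] Gil Kalai and Roy Meshulam. A topological colorful Helly theorem, *Advances in Mathematics* 191, (2005) pages 305-311.

[L88] Nick Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2, (1988) pages 285-318.

[M09] Jiří Matoušek. Removing degeneracy in LP-type problems revisited, *Discrete and Computational Geometry* 42, (2009) pages 517-526.

[MSW96] Jiří Matoušek, Micha Sharir and Emo Welzl. A subexponential bound for linear programming, *Algorithmica* 16, (1996) pages 498-516.

[P85] Alain Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, (1985).

[PYZ25] Cosmin Pohoata, Kevin Yang and Shengtong Zhang. Colorful Helly via induced matchings, arXiv:2501.17149, (2025).

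[SW92] Micha Sharir and Emo Welzl. A combinatorial bound for linear programming and related problems, *Proceedings of the 9th Annual Symposium on Theoretical Aspects of Computer Science*, Lecture Notes in Computer Science 577, (1992) pages 569-579.

[Y16] Nikola Yolov. Blocker size via matching minors, arXiv:1606.06263, (2016).
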